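\documentclass[5p]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}

\biboptions{authoryear}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\KL{\mathcal{KL}}
\def\Ki{\mathcal{K}_{\infty}}
\def\mer{\hfill $\circ$}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newdefinition{defin}[teo]{Definition}
\newdefinition{rem}[teo]{Remark}
\newproof{proof}{\textbf{Proof}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\begin{frontmatter}

\title{A short proof that asymptotic stability of impulsive systems\\ need not be robust to inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the impulse frequency is unbounded and decay is measured in elapsed time alone, an asymptotically stable impulsive system can respond strongly to small inputs. Haimovich and Mancilla-Aguilar proved that zero-input global uniform asymptotic stability (0-GUAS) implies neither the converging-input converging-state property (CICS) nor total stability (TS), and that 0-GUAS together with the uniformly bounded-energy input/bounded state property (UBEBS) does not imply integral input-to-state stability (iISS). We give a short, self-contained proof. The counterexample is scalar and globally Lipschitz in state and input, and its jumps add to the state its distance from a fixed closed set. One threshold rule for the input produces all three failures, and a pigeonhole count bounds the input energy. As in the original result, the stability bounds hold uniformly over all impulse-time sequences for a time-varying jump map, and this map is time-invariant along the sequence that produces the failures. In addition, the zero-input decay is exponential.
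\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The state of an impulsive system follows a differential equation, given by the flow map, except at a prescribed sequence of instants, where it is reset by the jump map \citep{lak89}. Stability depends on the timing of the impulses as well as on the two maps \citep{hes08}.

Without impulses, and under standard regularity assumptions, uniform asymptotic stability of the unforced system limits the effect that inputs can have. It gives total stability \citep[TS,][]{hahn67} and the converging-input converging-state property \citep[CICS,][]{son03}. Its global version (0-GUAS), combined with a uniform state bound under inputs of bounded energy (UBEBS), gives integral input-to-state stability \citep[iISS,][]{ang00,hm18b}.

\citet{hm20} showed that all three implications fail for impulsive systems. Most of their work goes into the failure of iISS. An algorithm builds an input of small energy, and a case analysis of the jump map shows that the algorithm terminates and bounds the number of nonzero input values. The resulting sequence is then compared with a true solution. A second input disproves CICS and TS. The proof of 0-GUAS uses an aperiodic schedule of thresholds, a recursion over state levels, and a general construction of $\KL$ bounds. Our description of that paper, and our references to its numbered statements, follow its arXiv version.

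Related work shows that robustness is recovered when decay is also required as the number of jumps grows, both for impulsive systems \citep{hmc19,mh20} and for hybrid systems \citep{lr22}. \citet{rl23} give examples for a different question, namely whether an impulse sequence that ensures zero-input asymptotic stability preserves input-to-state stability or iISS of the continuous dynamics.

This paper gives a shorter proof of the results of \citet{hm20}. The underlying mechanism is theirs: the jump map pushes the state upward but cannot move it past the fixed points $e^{-k}$, impulses come in ever denser bursts, and small inputs carry the state over the fixed points. The UBEBS estimate is also theirs. There are two simplifications.

First, we let each jump add the distance to the set of fixed points, and we tie the input to the impulse spacing. When the spacing is $1/N$, an input of size $2/N$ is applied whenever that distance is less than $2/N$. The state then gains at least $1/N$ per step, so it receives at most four inputs near each fixed point, however large $N$ is. This count replaces the algorithm, its analysis and the comparison argument, and the same rule disproves CICS and TS. Second, we switch the unforced jumps off on every other unit interval. This reduces 0-GUAS to a short induction with an explicit exponential bound. The proofs use no earlier result.

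\textbf{Notation.} We write $\N=\{1,2,\ldots\}$, and $\lfloor r\rfloor$, $\lceil r\rceil$ for the floor and ceiling of $r$. The class $\Ki$ consists of the increasing homeomorphisms of $\R_{\ge0}$. A function $\beta:\R_{\ge0}^2\to\R_{\ge0}$ is of class $\KL$ if it is of class $\Ki$ in its first argument and decreases to zero in its second. The Euclidean norm is $|\cdot|$.

\section{Problem Statement}
\label{sec:problem}

An impulse-time sequence is a strictly increasing, unbounded sequence $\gamma$ of positive numbers. We study systems
\begin{subequations}
\label{eq:sys}
\begin{align}
\dot x(t)&=f(t,x(t),u(t)), && t\notin\gamma,\label{eq:flow}\\
x(t)&=h(t,x(t^-),u(t)), && t\in\gamma,\label{eq:jump}
\end{align}
\end{subequations}
with $x(t)\in\R^n$ and $f(t,0,0)=h(t,0,0)=0$. An input is a locally bounded, Lebesgue measurable function $u:\R_{\ge0}\to\R^m$. A solution with $x(t_0)=x_0$, $t_0\ge0$, is right-continuous, is locally absolutely continuous and satisfies \eqref{eq:flow} almost everywhere between impulse times, and satisfies \eqref{eq:jump} at each impulse time $t>t_0$ in its domain. The system is forward complete if every maximal solution is defined on $[t_0,\infty)$.

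For an interval $I$ and gains $\rho_1,\rho_2\in\Ki$, the amplitude and the energy of $u$ on $I$ are
\begin{align*}
\|u_I\|_\infty&=\max\Big\{\operatorname*{ess\,sup}_{s\in I}|u(s)|,\ \sup_{s\in\gamma\cap I}|u(s)|\Big\},\\
\|u_I\|_{\rho_1,\rho_2}&=\int_I\rho_1(|u(s)|)\,ds+\sum_{s\in\gamma\cap I}\rho_2(|u(s)|).
\end{align*}
We omit $I$ when $I=\R_{\ge0}$. All our examples are forward complete, so we recall the definitions for that case.

\begin{defin}
\label{def:props}
A forward complete system \eqref{eq:sys} is
\begin{enumerate}[a)]
\item 0-GUAS if, for some $\beta\in\KL$, all solutions with zero input satisfy $|x(t)|\le\beta(|x_0|,t-t_0)$ for $t\ge t_0$;
\item UBEBS if, for some $\alpha,\rho_1,\rho_2\in\Ki$ and $c\ge0$, all solutions satisfy, for $t\ge t_0$,
\[
\alpha(|x(t)|)\le|x_0|+\|u_{(t_0,t]}\|_{\rho_1,\rho_2}+c;
\]
\item iISS if, for some $\beta\in\KL$ and $\alpha,\rho_1,\rho_2\in\Ki$, all solutions satisfy, for $t\ge t_0$,
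\begin{equation}
\label{eq:iiss}
\alpha(|x(t)|)\le\beta(|x_0|,t-t_0)+\|u_{(t_0,t]}\|_{\rho_1,\rho_2};
\end{equation}
\item CICS if every bounded solution whose input satisfies $\lim_{t\to\infty}\|u_{[t,\infty)}\|_\infty=0$ tends to zero;
\item TS if $f(t,\xi,\mu)=f_0(t,\xi)+\mu$, $h(t,\xi,\mu)=h_0(t,\xi)+\mu$, and for each $\varepsilon>0$ there is $\delta>0$, independent of $t_0$, such that $|x_0|<\delta$ and $\|u_{[t_0,\infty)}\|_\infty<\delta$ imply $|x(t)|<\varepsilon$ for all $t\ge t_0$.
\end{enumerate}
Property a) or b) is uniform over a set of impulse-time sequences if one choice of the functions and constants serves for the whole set.
\end{defin}

A sequence $\gamma$ is uniformly incrementally bounded (UIB) if the number of impulses in an interval is bounded in terms of the length of the interval alone. For such sequences, and under boundedness and Lipschitz-type assumptions on $f$ and $h$, 0-GUAS and UBEBS imply iISS (\citealp[Theorem~3.2]{hm18a}; see also \citealp[Corollary~3.1]{hmc19}). Our task is to show that without UIB this implication fails, as do those from 0-GUAS to CICS and to TS.

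\section{Main results}
\label{sec:main}

We construct a scalar system, globally Lipschitz in state and input and with an input-independent flow map, that is 0-GUAS and UBEBS uniformly over all impulse-time sequences. For one sequence $\gamma^*$, along which its maps are time-invariant, it is neither CICS nor iISS. When the input is also added to the flow map, as the definition of TS requires, it is not TS.

\subsection{The system}

Define a closed set $E$ and the distance $d$ to it by
\begin{align*}
E&=(-\infty,0]\cup\{e^{-k}:k\in\N\}\cup[1,\infty),\\
d(\xi)&=\min_{b\in E}|\xi-b|.
\end{align*}
Let $w$ be the indicator function of $\bigcup_{N\in\N}(2N,2N+1]$, and let $\Sigma$ be the scalar system \eqref{eq:sys} with
\begin{equation}
\label{eq:maps}
f(t,\xi,\mu)=-\xi,\qquad h(t,\xi,\mu)=\xi+w(t)d(\xi)+\mu .
\end{equation}
For every $\gamma$, solutions are unique and $\Sigma$ is forward complete. For every $t$, the map $h$ is $2$-Lipschitz in $\xi$ and $1$-Lipschitz in $\mu$. Since $0\le d(\xi)\le|b-\xi|$ for $b\in E$,
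\begin{equation}
\label{eq:barrier}
\xi\le h(t,\xi,0)\le b\qquad\text{whenever }\xi\le b,\ b\in E.
\end{equation}

Put $\tau_{N,j}=2N+j/N$ and
\[
\gamma^*=\{\tau_{N,j}:N\in\N,\ 1\le j\le N\}.
\]
Thus the $N$th burst of $\gamma^*$ consists of $N$ equally spaced impulses in $(2N,2N+1]$.

\begin{rem}
Since $w=1$ on $\gamma^*$, for $\gamma=\gamma^*$ the system $\Sigma$ has the time-invariant jump map $\xi+d(\xi)+\mu$.\mer
\end{rem}

\subsection{Uniform 0-GUAS and UBEBS}

\begin{lema}
\label{lem:stable}
For every impulse-time sequence $\gamma$, the solutions of $\Sigma$ satisfy, for all $t\ge t_0$,
\begin{align}
|x(t)|&\le e^{2-(t-t_0)/3}\,|x_0|\qquad\text{if }u\equiv0,\label{eq:exp}\\
|x(t)|&\le 1+|x_0|+\sum_{s\in\gamma\cap(t_0,t]}|u(s)|.\label{eq:bebs}
\end{align}
Hence $\Sigma$ is 0-GUAS and UBEBS, uniformly over all impulse-time sequences.
\end{lema}

\begin{proof}
Let $u\equiv0$. If $x_0=0$ then $x\equiv0$; otherwise put $k=\lceil\ln|x_0|\rceil$. By \eqref{eq:barrier}, each interval $[-e^j,e^j]$, $j\in\Z$, is forward invariant. Every time interval $[s,s+3]$, $s\ge0$, contains some $[2N-1,2N]$. On $(2N-1,2N]$ we have $w=0$, so the jumps leave the state unchanged and $x(2N)=e^{-1}x(2N-1)$. By induction on $i\ge0$,
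\[
|x(t)|\le e^{k-i}\qquad\text{for all }t\ge t_0+3i .
\]
Taking $i=\lfloor(t-t_0)/3\rfloor$ gives \eqref{eq:exp}.

For any input, the right-hand side $b(t)$ of \eqref{eq:bebs} is at least $1$, so it lies in $E$. The inequality $|x(t)|\le b(t)$ holds at $t_0$ and is preserved by the flow. It is preserved at jumps because \eqref{eq:barrier} gives $|x(t)|\le b(t^-)+|u(t)|=b(t)$.\qed
\end{proof}

\subsection{Failure of CICS and TS}

From now on $\gamma=\gamma^*$. Given $t_0$ and $x_0$, at each impulse time $t=\tau_{N,j}>t_0$ set
\begin{equation}
\label{eq:rule}
u(t)=\begin{cases}
2/N&\text{if }x(t^-)<1\text{ and }d(x(t^-))<2/N,\\
0&\text{otherwise},
\end{cases}
\end{equation}
and set $u=0$ at all other times. As $x(t^-)$ depends only on earlier input values, this rule defines $x$ and $u$ recursively. The resulting function of time $u$ vanishes off $\gamma^*$ and is an input, with
\begin{equation}
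\label{eq:small}
\|u_{[2N,\infty)}\|_\infty\le2/N\qquad\text{for all }N\in\N.
\end{equation}

\begin{lema}
\label{lem:climb}
Let $x$ be generated by \eqref{eq:rule} from $x_0\in[0,1]$. Then $0\le x(t)\le3$ for all $t\ge t_0$. Moreover, for every $N\in\N$ with $2N\ge t_0$ there is $j\in\{0,\ldots,N\}$ such that $x(\tau_{N,j})\ge1$.
\end{lema}

\begin{proof}
The flow preserves $[0,3]$, and by \eqref{eq:barrier} so does a jump with zero input. A jump with nonzero input starts in $[0,1)$, so by \eqref{eq:barrier} with $b=1$ it ends in $[0,3]$.

Fix $N$, write $\xi_j=x(\tau_{N,j})$, and let $\eta_j=e^{-1/N}\xi_{j-1}$ be the state just before the $j$th jump of the burst. If $1\le j\le N$ and $\xi_{j-1}<1$, then
\begin{equation}
\label{eq:step}
\eta_j\ge\xi_{j-1}-\frac1N,\qquad \xi_j\ge\eta_j+\frac2N .
\end{equation}
The first inequality follows from $e^{-1/N}\ge1-1/N$. The second holds because either $d(\eta_j)\ge2/N$ or the input equals $2/N$. So if $\xi_0,\ldots,\xi_{N-1}$ are all less than $1$, then $\xi_N\ge\xi_0+1\ge1$.\qed
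\end{proof}

\begin{teo}
\label{thm:cics}
The system $\Sigma$ with $\gamma=\gamma^*$ is not CICS.
\end{teo}

\begin{proof}
Apply \eqref{eq:rule} with $t_0=0$ and $x_0=0$. The input tends to zero by \eqref{eq:small}. By Lemma~\ref{lem:climb}, the solution is bounded and is at least $1$ at arbitrarily large times.\qed
\end{proof}

\begin{teo}
\label{thm:ts}
With $\gamma=\gamma^*$ and the flow map changed to $-\xi+\mu$, the system $\Sigma$ is 0-GUAS but not TS.
\end{teo}

\begin{proof}
The change does not affect solutions whose input vanishes almost everywhere, so \eqref{eq:exp} and Lemma~\ref{lem:climb} still hold. Apply \eqref{eq:rule} with $t_0=2N$ and $x_0=0$. An input of amplitude at most $2/N$ then drives the state to a value of at least $1$, and $N$ is arbitrary.\qed
\end{proof}

\subsection{Failure of iISS}

\begin{teo}
\label{thm:iiss}
The system $\Sigma$ with $\gamma=\gamma^*$ is not iISS.
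\end{teo}

We deduce this from a stronger statement, valid for every way of measuring the input energy.

\begin{lema}
\label{lem:energy}
Let $\gamma=\gamma^*$, $\rho_1,\rho_2\in\Ki$ and $\delta>0$. Then $\Sigma$ has a solution with $|x_0|\le\delta$ and $\|u\|_{\rho_1,\rho_2}\le\delta$ such that $x(t)\ge1$ for some $t\ge t_0$.
\end{lema}

\begin{proof}
Fix $k\in\N$ with $e^{-k}\le\delta$. For $N\in\N$, apply \eqref{eq:rule} with $t_0=2N$ and $x_0=e^{-k}$, and define $\xi_j,\eta_j$ as above. By Lemma~\ref{lem:climb} there is a least $J\le N$ with $\xi_J\ge1$. Switch the input off after time $\tau_{N,J}$.

By \eqref{eq:step},
\[
\eta_{j+1}\ge\xi_j-\frac1N\ge\eta_j+\frac1N\qquad(1\le j<J).
\]
Also $\eta_1\ge e^{-k-1}$ and $\eta_J<1$. So $\eta_1,\ldots,\eta_J$ are at least $1/N$ apart and lie in $[e^{-k-1},1]$. A point of $E$ nearest to $\eta_j$ is therefore one of the $k+2$ points $e^{-k-1},\ldots,e^{-1},1$.

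The input at the $j$th jump is nonzero only if $\eta_j$ lies in the open interval of length $4/N$ centered at one of these points. Each such interval contains at most four of the $\eta_j$. Since $u=0$ almost everywhere, we obtain
\begin{equation}
\label{eq:count}
\|u\|_{\rho_1,\rho_2}\le4(k+2)\,\rho_2(2/N),
\end{equation}
which is at most $\delta$ for large $N$.\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:iiss}.} If \eqref{eq:iiss} held, Lemma~\ref{lem:energy} would give $\alpha(1)\le\beta(\delta,0)+\delta$ for every $\delta>0$. Letting $\delta\to0$ contradicts $\alpha(1)>0$.\qed

\section{Discussion}
\label{sec:discussion}

Lemma~\ref{lem:stable}, Theorems~\ref{thm:cics}--\ref{thm:iiss} and Lemma~\ref{lem:energy} establish for $\Sigma$ every conclusion of Lemma~3.3, Theorems~3.5--3.7 and Lemma~3.8 of \citet{hm20}. The bound \eqref{eq:count} explains why no iISS gain can work: denser impulses allow smaller inputs, while the number of inputs needed stays bounded.

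The UBEBS gain can be prescribed as well. Given $\rho\in\Ki$, replace $\mu$ by $\rho(|\mu|)$ in the jump map. Then \eqref{eq:bebs} holds with $\rho(|u(s)|)$ in the sum. The input values $\rho^{-1}(2/N)$, which tend to zero, produce the same trajectories as before, so iISS still fails.

The argument also applies to the original time-invariant example. Its jump map is $\bar h(|\xi|)+\mu$, where $\bar h(r)=r$ for $r=0$ and $r\ge1$, and
\[
\bar h(r)=\min\{r+\sqrt e\,(r-e^{-k}),\ e^{1-k}\}
\]
for $e^{-k}\le r\le e^{1-k}$, $k\in\N$. Hence $r+d(r)\le\bar h(r)\le b$ whenever $0\le r\le b$ and $b\in E$. Its $i$th burst consists of an initial impulse, at which we apply zero input, followed by $N=2^i$ impulses with spacing $1/(2N)$. The bursts last $1/2$ and are at least $3/2$ apart, so every interval of length $3$ contains a unit interval without impulses. These facts give the invariant intervals, the contraction by $e^{-1}$ and the inequalities \eqref{eq:step}, which are all that our proofs use. Theorems~3.5--3.7 and Lemma~3.8 of \citet{hm20} thus follow for their own system and sequence.

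Finally, if a time-varying jump map is allowed, any sequence $\gamma$ that is not UIB can take the place of $\gamma^*$. The number of its impulses in a unit interval is unbounded. So for every $N$ it contains, arbitrarily late, $N+1$ consecutive impulse times within an interval of length $1/N$. Choose such times $\tau_{N,0}<\cdots<\tau_{N,N}$ with $\tau_{N+1,0}\ge\tau_{N,0}+2$. Let $w$ be the indicator function of $\bigcup_N(\tau_{N,0},\tau_{N,0}+1]$, and apply \eqref{eq:rule} only at the $\tau_{N,j}$ with $j\ge1$. Every interval of length $3$ still contains a unit interval where $w=0$, and \eqref{eq:step} holds because each flow step within a burst lasts at most $1/N$. The proofs of Section~\ref{sec:main} then apply with $\tau_{N,0}$ in place of $2N$. Consequently, in the positive result recalled in Section~\ref{sec:problem}, UIB cannot be replaced by a weaker condition on the sequence $\gamma$ alone.

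\end{document}
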